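\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extended Dynamic Programming under an Optimal Feedback:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Xu and Yang gave an extended dynamic programming principle (DPP) and an extended Hamilton-Jacobi-Bellman (HJB) equation for controlled forward-backward systems with Lipschitz dynamics, uniformly continuous costs and an optimal feedback control. We prove their results using only It\^o's formula and the basic estimates for stochastic equations. The DPP comes from one identity. When the closed-loop coefficients have bounded continuous state derivatives and the coefficients are continuous in time, uniformly in the control, one short-time estimate gives the viscosity property. Under the same conditions, a coupling replaces the Crandall-Ishii comparison theory and gives uniqueness among functions of polynomial growth, provided the control set is bounded. For unbounded control sets we show that the uniqueness assertion is false, and that the value function is the largest solution of polynomial growth.

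\section{Introduction}

This paper concerns the value function
\begin{equation}\label{value}
v(t,x)=\inf_{u\in\mathcal U[t,T]}J(t,x;u),\qquad
J(t,x;u)=\E\Big[\int_t^T f(r,X_r,Y_r,Z_r,u_r)\,\dd r+G(X_T)\Big],
\end{equation}
whose state solves a stochastic differential equation (SDE) and a backward one (BSDE):
\begin{align}
\dd X_r&=\mu(r,X_r,u_r)\,\dd r+\sigma(r,X_r,u_r)\,\dd B_r, & X_t&=x,\label{sde}\\
\dd Y_r&=-h(r,X_r,Y_r,Z_r,u_r)\,\dd r+Z_r\cdot\dd B_r, & Y_T&=\Phi(X_T).\label{bsde}
\end{align}

Problems of this kind go back to the maximum principle of \citet{P93}. They are related to the mean-variance model of \citet{BC10} and to the extended HJB system of \citet{BKM17}, which \citet{L19} proved necessary for regular equilibria. In general they are time-inconsistent; see \citet{WYZ22}.

\citet{XY} assume that one feedback $u^*$ is optimal from every initial point, and let $g(t,x)$ be the value of $Y_t$ under $u^*$. They obtain a DPP (their Theorem 1) and state that $(v,g)$ is a viscosity solution (Theorem 5), and the only one (Theorem 6), of
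\begin{align}
\inf_{a\in U}\big\{\D^a v+f\big(t,x,g,\sigma(t,x,a)^{\top}\partial_xg,a\big)\big\}&=0, & v(T,\cdot)&=G,\label{hjb1}\\
\D^*g+h^*\big(t,x,g,\sigma^{*\top}\partial_xg\big)&=0, & g(T,\cdot)&=\Phi.\label{hjb2}
\end{align}
Here $\D^a=\partial_t+\mu\cdot\partial_x+\frac12\operatorname{tr}(\sigma\sigma^\top\partial_{xx})$ with the control held at $a$, and a star means that $a=u^*(t,x)$ has been substituted. Their argument uses $\eps$-optimal controls, the representation theorem of \citet{MZ02} and the comparison theorem of \citet{CIL92}. The last rests on the theorem on sums, and through it on Jensen's lemma and Alexandrov's theorem.

We give a proof that needs none of these. It has three parts, followed by a correction.

(\textbf{i}) For Lipschitz dynamics, uniformly continuous costs and an optimal feedback, the expression minimized in the DPP is exactly the cost of an admissible control. This proves the DPP (Theorem \ref{thm:dpp}).

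(\textbf{ii}) Suppose also that the closed-loop coefficients have bounded continuous state derivatives, and that time continuity is uniform in the control. Then on a short interval $Z$ is close to $\sigma^\top\partial_xg$. This gives all four viscosity inequalities (Theorem \ref{thm:ex}). The diffusion may degenerate, $U$ may be unbounded, and $u^*$ may be discontinuous.

(\textbf{iii}) Under the same hypotheses, driving two processes by the same noise shows that mollified sup-convolutions of $\pm v$ and $\pm g$ are almost classical subsolutions. They serve as test functions for any competitor of polynomial growth. This gives uniqueness for \eqref{hjb2}, and for \eqref{hjb1} when $U$ is bounded (Theorem \ref{thm:un}).

(\textbf{iv}) For unbounded $U$, uniqueness for \eqref{hjb1} as stated by \citet{XY} is false, even among bounded smooth functions (Example \ref{ex:main}). We prove a replacement. Among solutions of polynomial growth, $v$ is the largest, and it is the only one for which the infimum can be restricted to dynamics of linear growth.

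Section \ref{sec:frame} proves the DPP and the short-time estimate, and Section \ref{sec:visc} treats viscosity solutions. Section \ref{sec:conn} compares our hypotheses and methods with earlier ones. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:concl} closes the paper.

\section{The Forward-Backward Framework}\label{sec:frame}

Let $B$ be an $m$-dimensional Brownian motion and $U\subset\R^k$. For the problem started at time $t$, let $(\mathcal F_s)$ be the augmented filtration of the increments of $B$ after $t$. The set $\mathcal U[t,s]$ consists of the progressively measurable, square-integrable, $U$-valued processes on $[t,s]$. The state $\Theta=(X,Y,Z)$ takes values in $\R^d\times\R\times\R^m$. We write $p=(t,x)$.

\begin{assumption}\label{a1}
The Borel functions $\mu,\sigma,h,\Phi$ are Lipschitz and of linear growth in $(x,y,z,a)$, uniformly in $t$. The functions $f,G$ are uniformly continuous, and the costs are integrable (which is automatic if $U$ is convex or bounded).
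\end{assumption}

\begin{assumption}\label{a2}
There is an optimal feedback, that is, a Borel map $u^*:[0,T]\times\R^d\to U$ with two properties. The closed-loop SDE, started at any time $s$ from any square-integrable $\mathcal F_s$-measurable state, has a unique strong solution and generates a square-integrable control. Moreover, $J(p;u^*)=v(p)$ for all $p$.
\end{assumption}

Let $g(p)$ be the deterministic value $Y_t$ of the closed-loop system started at $p$.

We use the following textbook facts \citep[Chapters 3 and 4]{Z17}. SDEs and BSDEs with square-integrable data and Lipschitz, possibly random, coefficients have unique square-integrable solutions. Two such solutions on $[t,s]$ satisfy
\begin{align}
\E\sup_r|X_r-X'_r|^2&\le C\,\E\Big[|X_t-X'_t|^2+\int_t^s\big(|\mu-\mu'|^2+|\sigma-\sigma'|^2\big)(r,X'_r)\,\dd r\Big],\label{s1}\\
\E\Big[\sup_r|Y_r-Y'_r|^2+\int_t^s|Z_r-Z'_r|^2\dd r\Big]&\le C\,\E\Big[|Y_s-Y'_s|^2+\Big(\int_t^s|h-h'|(r,Y'_r,Z'_r)\,\dd r\Big)^2\Big],\label{s2}
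\end{align}
where $C$ depends only on $T$ and the Lipschitz constants. If the forward coefficients are bounded by a multiple of $1+|x|$, then for $n\ge2$,
\begin{equation}\label{s3}
\E\sup_{t\le r\le t+\delta}|X_r-x|^n\le C_n(1+|x|)^n\delta^{n/2}.
\end{equation}

\subsection{Dynamic programming principle}

\begin{theorem}\label{thm:dpp}
Under Assumptions \ref{a1} and \ref{a2}, for $0\le t\le s\le T$ and $x\in\R^d$,
\begin{equation}\label{dpp}
v(t,x)=\min_{u\in\mathcal U[t,s]}\E\Big[\int_t^sf(r,\Theta_r,u_r)\,\dd r+v(s,X_s)\Big].
\end{equation}
Here $\Theta$ solves \eqref{sde}--\eqref{bsde} on $[t,s]$, and the terminal value $Y_s$ is that of the closed-loop system restarted from $(s,X_s)$, namely $g(s,X_s)$.
\end{theorem}

\begin{proof}
Let $\hat u$ follow $u$ up to time $s$ and $u^*$ afterwards, and let $\Theta$ be its state on $[t,T]$. Freeze the Brownian path up to time $s$. This commutes with stochastic integration over $[s,T]$: it is clear for step integrands, and extends by the It\^o isometry and Fubini's theorem. So for almost every frozen path, $\Theta$ on $[s,T]$ solves the closed-loop system started at the point $(s,X_s)$. By uniqueness,
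\begin{equation}\label{id}
Y_s=g(s,X_s),\qquad \E\Big[\int_s^Tf(r,\Theta_r,\hat u_r)\,\dd r+G(X_T)\,\Big|\,\mathcal F_s\Big]=v(s,X_s).
\end{equation}
The expectation in \eqref{dpp} therefore equals $J(t,x;\hat u)$. This is at least $v(t,x)$, with equality when $u$ is generated by $u^*$.
\end{proof}

By \eqref{id}, along the closed loop the process
\begin{equation}\label{mart}
v(s,X_s)+\int_t^sf\big(r,\Theta_r,u^*(r,X_r)\big)\,\dd r,\qquad t\le s\le T,
\end{equation}
is a martingale.

\subsection{Extended HJB equation}

We now derive a difference-quotient form of \eqref{hjb1}--\eqref{hjb2}.

\begin{assumption}\label{a3}
(a) The functions $\mu^*,\sigma^*,h^*,\Phi$ are continuous and have bounded continuous first derivatives in $(x,y,z)$. (b) For each $x$, the functions $\mu(\cdot,x,a)$ and $\sigma(\cdot,x,a)$ are continuous in time, uniformly in $a\in U$.
\end{assumption}

Part (b) is automatic if $\mu,\sigma$ do not depend on time, or if they are continuous and $U$ is bounded. Assumptions \ref{a1}--\ref{a3} are in force until the end of Section \ref{sec:visc}.

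\begin{lemma}\label{lem:reg}
The functions $v$ and $g$ are continuous, and $\partial_xg$ exists and is bounded and continuous. There is a concave modulus of continuity $\omega$ such that $|\phi(t,x)-\phi(t,x')|\le\omega(|x-x'|)$ for $\phi=v,g$ and all $t$. In particular, $v$ and $g$ have linear growth.
\end{lemma}

\begin{proof}
By \eqref{s1}--\eqref{s2}, the state is Lipschitz in $x$ in mean square, uniformly in $t$ and $u$. The functions $f(\cdot,a)$ and $G$ have a common concave modulus, so Jensen's inequality gives a modulus $\omega$ for $J(t,\cdot\,;u)$, hence for $v(t,\cdot)$. The same estimates for the closed loop show that $g$ is Lipschitz in $x$.

Along the closed loop from $(t,x)$, the function $s\mapsto\E v(s,X_s)$ is continuous by \eqref{mart}. By \eqref{s3}, it is within $\omega(C(1+|x|)\sqrt{s-t})$ of $v(s,x)$. Given $s_0$, let $t\uparrow s_0$, or take $t=0$ if $s_0=0$. This shows that $v(\cdot,x)$ is continuous at $s_0$.

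For $g$, extend each closed-loop system to $[0,T]$ by switching off its coefficients before the starting time, so that $g(p)=Y_0$. By \eqref{s1}--\eqref{s2}, its solution is continuous in $p$ in mean square, so $g$ is continuous. Fix a unit vector $e$, and let $(t',x',\lambda)\to(t,x,0)$ with $\lambda\neq0$. The difference quotient of the solutions from $(t',x'+\lambda e)$ and $(t',x')$ solves a linear forward-backward system. Its coefficients are averages of the derivatives of $\mu^*,\sigma^*,h^*,\Phi$ over the segment joining the two solutions, switched off before $t'$. They are bounded, and converge in measure to the corresponding derivatives along the solution from $(t,x)$. By \eqref{s1}--\eqref{s2} and dominated convergence, $[g(t',x'+\lambda e)-g(t',x')]/\lambda$ has a limit. Since this is a joint limit in $(t',x',\lambda)$, the derivative of $g$ in the direction $e$ exists and is continuous.
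\end{proof}

We may now define
\begin{gather*}
F(p,a)=f\big(p,g(p),\sigma(p,a)^\top\partial_xg(p),a\big),\qquad \ell(p)=F(p,u^*(p)),\\
\hat h(p)=h^*\big(p,g(p),\sigma^*(p)^\top\partial_xg(p)\big).
\end{gather*}
Let $\alpha$ stand either for a constant control $a\in U$ or for $*$. Let $X^{p,\alpha}$ be the diffusion started at $p$ with the corresponding coefficients $\mu^\alpha,\sigma^\alpha$, and put
\[
Q^\alpha_\delta\phi(p)=\frac1\delta\Big(\E\,\phi\big(t+\delta,X^{p,\alpha}_{t+\delta}\big)-\phi(p)\Big).
\]
Neighborhoods are always relative to $[0,T]\times\R^d$.

\begin{lemma}\label{lem:short}
Let $N\subset[0,T)\times\R^d$ be compact, let $N'$ be a neighborhood of $N$, and let $a\in U$. As $\delta\downarrow0$, uniformly on $N$,
\begin{equation}\label{three}
Q^*_\delta g=-\hat h+o(1),\qquad Q^a_\delta v\ge-F(\cdot,a)+o(1),\qquad Q^*_\delta v\le-\inf_{N'}\ell+o(1).
\end{equation}
\end{lemma}

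\begin{proof}
Start at $p\in N$, put $s=t+\delta$, and use $\alpha$ on $[t,s)$ and $u^*$ afterwards. The errors below depend on $p$ only through bounds and moduli of continuity on compact sets, so they are uniform on $N$.

\textbf{Step 1:} Put $z=\sigma^\alpha(p)^\top\partial_xg(p)$. By the It\^o isometry, $X_s-x=\sigma^\alpha(p)(B_s-B_t)+o(\sqrt\delta)$ in $L^2$. Since $\partial_xg$ is bounded and continuous, the mean value formula and \eqref{s3} give
\[
Y_s=g(s,X_s)=g(s,x)+z\cdot(B_s-B_t)+o(\sqrt\delta)\quad\text{in }L^2 .
\]
Let $\bar Y_r=g(s,x)+z\cdot(B_r-B_t)$. The pair $(\bar Y,z)$ solves a BSDE with zero driver. Compare it with $(Y,Z)$ by \eqref{s2}. The driver contributes $O(\delta^2)$, so $\E[\sup_r|Y_r-\bar Y_r|^2+\int_t^s|Z_r-z|^2\dd r]=o(\delta)$. Hence
\begin{equation}\label{freeze}
\frac1\delta\,\E\int_t^s\big(|X_r-x|+|Y_r-g(p)|+|Z_r-z|\big)\,\dd r\longrightarrow0 .
\end{equation}
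Thus in $\E\int_t^sh^*\,\dd r$ and $\E\int_t^sf\,\dd r$ we may replace $(r,\Theta_r)$ by $(p,g(p),z)$, at a cost of $o(\delta)$. For $\alpha=*$, taking expectations in the BSDE gives the first relation. For $\alpha=a$, Theorem \ref{thm:dpp} gives the second.

\textbf{Step 2:} Let $\alpha=*$. By continuity and \eqref{s3}, the limit \eqref{freeze} also holds with $(g,\sigma^{*\top}\partial_xg)(r,X_r)$ in place of $(Y_r,Z_r)$. So the integrand in \eqref{mart} differs from $\ell(r,X_r)$ by $o(\delta)$ in $L^1([t,s]\times\Omega)$. Let $\tau$ be the minimum of $s$ and the first time $|X_r-x|$ reaches a fixed radius, so small that $(r,X_r)\in N'$ up to $\tau$. By \eqref{s3}, $\mathbb P(\tau<s)=O(\delta^4)$. The linear growth of $v$ and optional stopping in \eqref{mart} give
\[
\delta\,Q^*_\delta v(p)=\E v(\tau,X_\tau)-v(p)+o(\delta)=-\E\int_t^\tau\ell(r,X_r)\,\dd r+o(\delta)\le-\delta\inf_{N'}\ell+o(\delta).\qedhere
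\]
\end{proof}

\section{Viscosity Solution}\label{sec:visc}

For $0<L\le\infty$, let $U_L(p)=\{a\in U:|\mu(p,a)|+|\sigma(p,a)|\le L(1+|x|)\}$, and set
\[
H_L[\Gamma](p)=\inf_{a\in U_L(p)}\{\D^a\Gamma(p)+F(p,a)\},\qquad
H^*[\Gamma]=\D^*\Gamma+h^*\big(\cdot,\Gamma,\sigma^{*\top}\partial_x\Gamma\big).
\]
Equations \eqref{hjb1} and \eqref{hjb2} read $H_\infty[v]=0$ and $H^*[g]=0$. A function $\Gamma\in C^{1,2}$ \emph{touches} $w$ from above at $p$ if $\Gamma(p)=w(p)$ and $\Gamma\ge w$ near $p$. Touching from below is defined symmetrically. A cutoff shows that global touching would give the same notion of solution.

\begin{definition}\label{def}
Let $H$ be one of these operators. A continuous function $w$ with the prescribed terminal value is a \emph{subsolution} if $H[\Gamma](p)\ge0$ whenever $\Gamma$ touches $w$ from above at a point $p$ with $t<T$. It is a \emph{supersolution} if $H[\Gamma](p)\le0$ whenever $\Gamma$ touches it from below at such a point, and a \emph{solution} if it is both.

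A pair $(w_1,w_2)\in C\times C^{0,1}$ is a \emph{viscosity solution} of \eqref{hjb1}--\eqref{hjb2} if $w_2$ solves \eqref{hjb2} and $w_1$ solves \eqref{hjb1} with $w_2$ in place of $g$. A supersolution of \eqref{hjb1} is \emph{tame} if it is a supersolution for $H_L$ with some $L<\infty$.
\end{definition}

If $U$ is bounded, then $U_L(p)=U$ for large $L$, so every supersolution is tame.

Put $L_0=1+\sup_p(|\mu^*(p)|+|\sigma^*(p)|)/(1+|x|)$ and fix a finite $L\ge L_0$. Let $|q-p|\to0$ with $p$ in a compact set. Then $\mu(q,a)-\mu(p,a)$ and $\sigma(q,a)-\sigma(p,a)$ tend to zero uniformly in $a$. Since $\mu^*,\sigma^*,g,\partial_xg$ are continuous and $f$ is uniformly continuous, we get, uniformly in $p$,
\begin{equation}\label{equi}
(\mu,\sigma)(p,u^*(q))-(\mu^*,\sigma^*)(p)\to0,\qquad \sup_{a\in U_L(p)}|F(q,a)-F(p,a)|\to0 .
\end{equation}
In particular, $u^*(q)\in U_L(p)$ for $q$ near $p$, and $F(p,u^*(q))=\ell(q)+o(1)$.

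\subsection{Existence}

\begin{theorem}\label{thm:ex}
Under Assumptions \ref{a1}--\ref{a3}, the pair $(v,g)$ is a viscosity solution of \eqref{hjb1}--\eqref{hjb2}, and $v$ is tame.
\end{theorem}

\begin{proof}
The terminal values are clear. Let $\Gamma$ touch $\phi\in\{v,g\}$ from above at $p$. As $\phi$ has linear growth, we may change $\Gamma$ away from $p$ so that $\Gamma\ge\phi$ everywhere and $\Gamma=C(1+|x|^2)$ for large $|x|$. By It\^o's formula,
\[
Q^\alpha_\delta\phi(p)\le Q^\alpha_\delta\Gamma(p)\longrightarrow\D^\alpha\Gamma(p).
\]
Touching from below reverses the inequality. Now apply \eqref{three} with $N=\{p\}$.

For $\phi=g$ we have $\Gamma(p)=g(p)$ and $\partial_x\Gamma(p)=\partial_xg(p)$, so the first relation gives both inequalities for $H^*$. For $v$ touched from above, the second relation gives $\D^a\Gamma(p)+F(p,a)\ge0$ for every $a\in U$.

For $v$ touched from below, the third relation holds for every $N'$. So there are $q_n\to p$ with $\limsup_n\ell(q_n)\le-\D^*\Gamma(p)$. Using the controls $u^*(q_n)$ and \eqref{equi},
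\[
H_\infty[\Gamma](p)\le H_{L_0}[\Gamma](p)\le\D^*\Gamma(p)+\limsup_n\ell(q_n)\le0.\qedhere
\]
\end{proof}

\begin{remark}
This proof uses the uniformity in Assumption \ref{a3}(b) only for the controls $u^*(q)$ with $q$ near $p$. If $u^*$ is locally bounded, continuity in time for each $a$ is therefore enough for Theorem \ref{thm:ex}.
\end{remark}

\subsection{Uniqueness}

We first approximate $v$ and $g$ by smooth functions that nearly satisfy the required inequalities. Fix a compact set $K\subset[0,T)\times\R^d$ and $\eps\in(0,1)$. For $p\in K$ define the boxes
\begin{align*}
N(p)&=\{(t',x'):0\le t'-t\le\theta,\ |x'-x|\le2\eps\},\\
N'(p)&=\{(t',x'):t'\ge0,\ |t'-t|\le2\theta,\ |x'-x|\le3\eps\}.
\end{align*}
Choose $\theta\in(0,\eps)$ so small that these boxes lie below $T$, and that $\mu^\alpha,\sigma^\alpha$ oscillate by at most $C\eps$ on each $N'(p)$, for every $\alpha$. Here and in the next lemma, $C$ depends only on the Lipschitz constants.

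Let $\phi\in\{\pm v,\pm g\}$, extended by $\phi(T,\cdot)$ after time $T$. We may assume $\omega(\eps)>0$. Take a smooth probability density $\rho$ supported in $\{0<\eta<\theta,\ |e|<\eps\}$, and put
\[
\phi_\eps(t,x)=\max_y\Big\{\phi(t,y)-\frac{\omega(\eps)}{\eps^2}|x-y|^2\Big\},\qquad
V[\phi](t,x)=\int\phi_\eps(t+\eta,x+e)\,\rho(\eta,e)\,\dd\eta\,\dd e .
\]
Concavity gives $\omega(b)<\omega(\eps)b^2/\eps^2$ for $b>\eps$. Hence the maximum is attained with $|x-y|\le\eps$, and $0\le\phi_\eps-\phi\le\omega(\eps)$. The function $V[\phi]$ is smooth, its derivatives have at most linear growth, and it tends to $\phi$ uniformly on $K$ as $\eps\to0$.

For $\phi=\pm g$, we also have $\partial_xV[\phi]\to\partial_x\phi$ uniformly on $K$. Indeed, up to additive constants, $\phi_\eps$ is a maximum of translates of $\phi$ by at most $\eps$. So $\partial_{x_i}V[\phi](p)$ lies between the extreme values of $\partial_{x_i}\phi$ on $N'(p)$.

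\begin{lemma}\label{lem:couple}
Let $p\in K$. Suppose either that $\alpha=a\in U$, or that $\alpha=*$ and $a\in u^*(N'(p))$. Then
\[
\D^aV[\phi](p)\ge\liminf_{\delta\downarrow0}\ \inf_{N(p)}Q^\alpha_\delta\phi-C\omega(\eps).
\]
\end{lemma}

\begin{proof}
In both cases, $|\mu(p,a)-\mu^\alpha|+|\sigma(p,a)-\sigma^\alpha|\le C\eps$ on $N(p)$. Fix $(t',x')=(t+\eta,x+e)$ with $(\eta,e)$ in the support of $\rho$. Let $y$ attain the maximum in $\phi_\eps(t',x')$, so that $q=(t',y)\in N(p)$. Using the same Brownian motion, move $y$ by the diffusion and $x'$ by frozen coefficients:
\[
\xi=\mu(p,a)\delta+\sigma(p,a)(B_{t'+\delta}-B_{t'}),\qquad \Delta=\xi-\big(X^{q,\alpha}_{t'+\delta}-y\big).
\]
By the It\^o isometry and \eqref{s3}, uniformly in $q\in N(p)$,
\[
|\E\Delta|\le C\eps\delta+o(\delta),\qquad \E|\Delta|^2\le C\eps^2\delta+o(\delta).
\]
The point $X^{q,\alpha}_{t'+\delta}$ is a candidate in the maximum defining $\phi_\eps(t'+\delta,x'+\xi)$. Since $|x'-y|\le\eps$,
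\begin{align*}
\E\phi_\eps(t'+\delta,x'+\xi)-\phi_\eps(t',x')
&\ge\delta\,Q^\alpha_\delta\phi(q)-\frac{\omega(\eps)}{\eps^2}\,\E\big[|x'-y+\Delta|^2-|x'-y|^2\big]\\
&\ge\delta\Big(\inf_{N(p)}Q^\alpha_\delta\phi-C\omega(\eps)-o(1)\Big).
\end{align*}
Neither the last bound nor the law of $\xi$ depends on $(\eta,e)$. After integration against $\rho$, the left side becomes $\E V[\phi](t+\delta,x+\xi)-V[\phi](p)$. By It\^o's formula, this is $\delta\,\D^aV[\phi](p)+o(\delta)$.
\end{proof}

\begin{theorem}\label{thm:un}
Let Assumptions \ref{a1}--\ref{a3} hold, and consider continuous functions of polynomial growth.

(i) The function $g$ is the only solution of \eqref{hjb2}.

(ii) Every subsolution of \eqref{hjb1} is at most $v$, and every tame supersolution is at least $v$. Thus $v$ is the largest solution of \eqref{hjb1}, and the only tame one.

(iii) If $U$ is bounded, $(v,g)$ is the only viscosity solution of \eqref{hjb1}--\eqref{hjb2}.
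\end{theorem}

\begin{proof}
Let $(\phi,H)$ be $(g,H^*)$, or $(v,H_L)$ with $L_0\le L<\infty$. We show that $\phi$ lies above every subsolution and below every supersolution for $H$. With Theorem \ref{thm:ex}, this gives (i). It also gives (ii), because $H_L$ decreases as $L$ increases. Part (iii) follows from (i) and (ii).

\textbf{Step 1:} Put $V^+=V[\phi]$ and $V^-=-V[-\phi]$. We claim that, uniformly on $K$ as $\eps\to0$,
\begin{equation}\label{approx}
H[V^+]\ge-o(1),\qquad H[V^-]\le o(1).
\end{equation}
Each case follows by inserting one relation of \eqref{three} into Lemma \ref{lem:couple}.

For $\phi=g$, take $\alpha=*$ and $a=u^*(p)$. As $\hat h$ is continuous, we get $\pm(\D^*V^\pm+\hat h)\ge-o(1)$. This suffices, since $(V^\pm,\partial_xV^\pm)\to(g,\partial_xg)$.

For $\phi=v$, take $\alpha=a\in U_L(p)$. By \eqref{equi},
\[
\D^aV^+(p)\ge-\sup_{N(p)}F(\cdot,a)-C\omega(\eps)=-F(p,a)-o(1),
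\]
uniformly in $a$. This is the first inequality. Next take $\alpha=*$ and $a=u^*(q)$ with $q\in N'(p)$. Then
\[
\D^aV^-(p)\le-\inf_{N'(p)}\ell+C\omega(\eps),\qquad H_L[V^-](p)\le\D^aV^-(p)+\ell(q)+o(1).
\]
Minimizing over $q$ gives the second inequality. (If $\inf_{N'(p)}\ell=-\infty$, then $H_L[V^-](p)=-\infty$, because $\D^aV^-(p)$ is bounded on $U_L(p)$.)

\textbf{Step 2:} Let $w$ be a supersolution for $H$. Put $\chi=e^{\Lambda(T-t)}(1+|x|^2)^n$, with $n$ so large that $(\phi-w)/\chi\to0$ as $|x|\to\infty$. The coefficients $\mu,\sigma$ appearing in $H$ have linear growth, and $h^*$ is Lipschitz. So for large $\Lambda$,
\begin{equation}\label{barrier}
H[\Gamma-\kappa\chi]\ge H[\Gamma]+\kappa\qquad\text{for all }\Gamma\in C^{1,2}\text{ and }\kappa>0.
\end{equation}
Suppose $\kappa:=\sup(\phi-w)/\chi>0$. The set $K=\{(\phi-w)/\chi\ge\kappa/2\}$ is compact and does not meet $t=T$. Let $(V^+-w)/\chi$ attain its maximum $\kappa_\eps$ over $K$ at $p_\eps$. Since $V^+\to\phi$ uniformly on $K$, we have $\kappa_\eps\to\kappa$, and $K$ is a neighborhood of $p_\eps$ for small $\eps$. Thus $V^+-\kappa_\eps\chi$ touches $w$ from below at $p_\eps$. By \eqref{barrier} and \eqref{approx},
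\[
0\ge H[V^+-\kappa_\eps\chi](p_\eps)\ge\kappa_\eps-o(1)\longrightarrow\kappa,
\]
which is impossible. Hence $w\ge\phi$.

For a subsolution, maximize $(w-V^-)/\chi$ in the same way. The test function $V^-+\kappa_\eps\chi$ gives $0\le o(1)-\kappa_\eps$ unless $w\le\phi$.
\end{proof}

The theorem applies to every optimal feedback satisfying our assumptions. The function $g$ may depend on that choice, but $v$ does not.

\section{Connections With Earlier Work}\label{sec:conn}

\subsection{Relationship with \citet{XY}}

Assumption \ref{a1} collects their Assumptions 1 and 2 and their conditions on the costs. Assumption \ref{a2} spells out their standing hypothesis of an optimal feedback. We do not prove that such a feedback exists. Switching to $u^*$ at an intermediate time is their idea, and so is the observation that a test function for $g$ has the same gradient as $g$.

Assumption \ref{a3}(a) is their Assumption 3, understood as in \citet{MZ02} to cover the derivatives in $y$ and $z$. They suppress the time variable in their Lipschitz and growth conditions. Assumption \ref{a3}(b) makes explicit the uniformity in the control used in Step 3 of their existence proof.

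Their Definition 2 tests both components at a common point. A solution in the sense of Definition \ref{def} is also one in their sense, because a test function for $w_2$ has the same value and gradient as $w_2$ at the contact point. Their Theorem 6 asserts uniqueness for each equation separately, and we do the same. As usual, we impose the terminal value instead of the equation at $t=T$. They name no growth class, and we use polynomial growth. Section \ref{sec:ex2} shows why these readings are needed.

With these readings, Theorems \ref{thm:dpp} and \ref{thm:ex} give their Theorems 1 and 5 in full. Theorem \ref{thm:un} gives their Theorem 6, except for uniqueness in \eqref{hjb1} with unbounded $U$, which is false. We do not treat their variant for $z$-independent $f$ without smoothness, their results on classical solutions, or their applications.

\subsection{Comparison to other methods}

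Conditioning on the past as in \eqref{id} is standard; see \citet{YZ99} and \citet{CTT16}. The linearization in Lemma \ref{lem:reg} is the classical argument of \citet{PP92} and \citet{MZ02}. Step 1 of Lemma \ref{lem:short} follows the short-time analysis of BSDEs in \citet{BCHMP00}. It identifies $Z$ under a non-optimal control, a case that the representation of $Z$ along $u^*$ does not cover.

Proving uniqueness by comparison with the value function goes back to \citet{L83}. Sup-convolutions appear in \citet{JLS88}, and \citet{I95} mollifies them for linear equations. The closest method is Krylov's shaking of the coefficients \citep{K00,BJ02}, which obtains smooth subsolutions from an auxiliary control problem. \citet{Q26} uses shaken value functions to prove comparison for equations with random coefficients. Lemma \ref{lem:couple} is a variant of this idea. The quadratic penalty absorbs the shift in the coefficients, so no auxiliary problem is needed. The optimal feedback lets the same lemma supply the approximation from the other side as well.

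\section{Examples}\label{sec:ex}

In this section $d=m=1$, and coefficients that are not mentioned vanish.

\subsection{An unbounded control set}

\begin{example}\label{ex:main}
Take $U=[0,\infty)$ and
\[
\mu=a,\qquad f=-\min\Big\{\frac a{1+x^2},1\Big\},\qquad G=\arctan x .
\]
All three functions are Lipschitz. With $b_r=u_r/(1+X_r^2)$, the chain rule gives
\[
J(t,x;u)=\arctan x+\E\int_t^T(b_r-1)^+\,\dd r .
\]
So $u^*=0$ is optimal, $v=\arctan x$, $g=0$, and Assumptions \ref{a1}--\ref{a3} hold.

Let $\psi$ be smooth, zero on $(-\infty,\pi/2]$ and positive elsewhere, with $0\le\psi'\le1$. Define
\[
w(t,x)=\arctan x-\psi(T-t+\arctan x).
\]
Then $w(T,\cdot)=G$. Writing $b=a/(1+x^2)$, we have
\[
\partial_tw+\inf_{a\ge0}\{a\,\partial_xw+f\}=\psi'+\inf_{b\ge0}\{b(1-\psi')-\min(b,1)\}=0,
\]
the infimum being attained at $b=1$. Thus $(w,0)$ is a bounded smooth solution of \eqref{hjb1}--\eqref{hjb2}, and hence a viscosity solution. Yet $w<v$ wherever $T-t+\arctan x>\pi/2$. The minimizing control $a=1+x^2$ sends the state to infinity in finite time, which is the behavior that tameness excludes.
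\end{example}

\subsection{The remaining conventions}\label{sec:ex2}

\emph{Derivatives in $(y,z)$.} For $h=|y|$ and $\Phi=x$ we have $g=x\,e^{(T-t)\operatorname{sgn}x}$. So smoothness of the coefficients in $x$ alone does not give $g\in C^{0,1}$.

\emph{Continuity in time.} Take $U=[0,\infty)^2$, $t_0\in(0,T)$, $\mu=\min\{1,|t-t_0|^{1/4}a_1+a_2\}$, $f=a_2$ and $G=-x$. The feedback $u^*=(|t-t_0|^{-1/4},0)$, with the value $(0,1)$ at $t_0$, is optimal. It gives $\mu^*=1$ and $v=-x-(T-t)$. However, $H_\infty[v]=1$ at time $t_0$, so $v$ is not a supersolution. Thus continuity in time for each $a$ is not enough.

\emph{Separate testing.} Let all coefficients vanish. Let $W(t)$ be continuous and Lipschitz at no point, with $W(T)=0$; a typical time-reversed Brownian path will do. The functions $W$ and $-W$ can never be touched from the same side at a common point. If only common points were tested, $(W,-W)$ would be a second solution.

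\emph{Growth.} For $\sigma=1$, both equations are the backward heat equation. Tychonoff's example then rules out uniqueness without a growth condition.

\section{Conclusion}\label{sec:concl}

Given an optimal feedback, the extended DPP follows from the identity \eqref{id}. Under Assumption \ref{a3}, the viscosity theory follows from the three relations \eqref{three}. Test functions turn them into existence, and a coupling turns them into uniqueness in the class of polynomial growth. For the first equation, uniqueness holds when the control set is bounded or the solutions are tame, and can fail otherwise. Our argument takes $u^*$ as given, and does not address the system in which the feedback is also unknown.

\begin{thebibliography}{99}\small
\bibitem[Barles and Jakobsen(2002)]{BJ02} G. Barles and E. R. Jakobsen. On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations. \emph{M2AN Math. Model. Numer. Anal.} 36 (2002), 33--54.
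\bibitem[Basak and Chabakauri(2010)]{BC10} S. Basak and G. Chabakauri. Dynamic mean-variance asset allocation. \emph{Rev. Financ. Stud.} 23 (2010), 2970--3016.
\bibitem[Bj\"ork et al.(2017)]{BKM17} T. Bj\"ork, M. Khapko and A. Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21 (2017), 331--360.
\bibitem[Briand et al.(2000)]{BCHMP00} P. Briand, F. Coquet, Y. Hu, J. M\'emin and S. Peng. A converse comparison theorem for BSDEs and related properties of $g$-expectation. \emph{Electron. Commun. Probab.} 5 (2000), 101--117.
\bibitem[Claisse et al.(2016)]{CTT16} J. Claisse, D. Talay and X. Tan. A pseudo-Markov property for controlled diffusion processes. \emph{SIAM J. Control Optim.} 54 (2016), 1017--1029.
\bibitem[Crandall et al.(1992)]{CIL92} M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.
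\bibitem[Ishii(1995)]{I95} H. Ishii. On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. \emph{Funkcial. Ekvac.} 38 (1995), 101--120.
\bibitem[Jensen et al.(1988)]{JLS88} R. Jensen, P.-L. Lions and P. E. Souganidis. A uniqueness result for viscosity solutions of second order fully nonlinear partial differential equations. \emph{Proc. Amer. Math. Soc.} 102 (1988), 975--978.
\bibitem[Krylov(2000)]{K00} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117 (2000), 1--16.
\bibitem[Lindensj\"o(2019)]{L19} K. Lindensj\"o. A regular equilibrium solves the extended HJB system. \emph{Oper. Res. Lett.} 47 (2019), 427--432.
\bibitem[Lions(1983)]{L83} P.-L. Lions. Optimal control of diffusion processes and Hamilton-Jacobi-Bellman equations, Part 2: Viscosity solutions and uniqueness. \emph{Comm. Partial Differential Equations} 8 (1983), 1229--1276.
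\bibitem[Ma and Zhang(2002)]{MZ02} J. Ma and J. Zhang. Representation theorems for backward stochastic differential equations. \emph{Ann. Appl. Probab.} 12 (2002), 1390--1418.
\bibitem[Pardoux and Peng(1992)]{PP92} E. Pardoux and S. Peng. Backward stochastic differential equations and quasilinear parabolic partial differential equations. \emph{Lecture Notes in Control and Inform. Sci.} 176, Springer, 1992, 200--217.
\bibitem[Peng(1993)]{P93} S. Peng. Backward stochastic differential equations and applications to optimal control. \emph{Appl. Math. Optim.} 27 (1993), 125--144.
\bibitem[Qiu(2026)]{Q26} J. Qiu. Existence and uniqueness of viscosity solutions for stochastic Hamilton-Jacobi-Bellman equations. arXiv:2610.10806, 2026.
\bibitem[Wang et al.(2022)]{WYZ22} H. Wang, J. Yong and C. Zhou. Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions. arXiv:2209.08994, 2022.
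\bibitem[Xu and Yang(2022)]{XY} Y. Xu and S. Yang. Extended dynamic programming principle and applications to time-inconsistent control. arXiv:2203.14274, first posted in 2022. Our numbering refers to the revised version with this title.
\bibitem[Yong and Zhou(1999)]{YZ99} J. Yong and X. Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.
\bibitem[Zhang(2017)]{Z17} J. Zhang. \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}. Springer, 2017.
\end{thebibliography}

\end{document}
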